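# A median proof of the single-multiplier theorem for convex area terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual decomposition of a binary energy with an area term uses one Lagrange multiplier per pixel. Vicente, Kolmogorov and Rother showed that if the area term is convex, then the best lower bound is attained with all multipliers equal. We give a short proof of their theorem under its original hypotheses, which do not require the bound to be concave. Up to a constant, the value of the area subproblem is the sum of the lower half of a list made of the multipliers and the decrements of the area term. Replacing every multiplier by a median of this list therefore cannot decrease the bound. The argument also shows that the maximum is attained.

## 1. Introduction

Segmentation energies often contain a term that depends only on the number of foreground pixels. Such a term couples all pixels, and it is commonly handled by Lagrangian relaxation. There are two natural choices of multipliers:

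- There is *one multiplier per pixel*, as in dual decomposition [3, 9]. The lower bound must then be maximized over a space of high dimension.
- There is *one multiplier for the whole area*, as in relaxations of global constraints [4, 6]. For graph cut energies this leads to parametric maxflow [1].

The second choice is a special case of the first. Vicente, Kolmogorov and Rother [8, Theorem 4.1] proved that for a convex area term it gives an equally good bound. Their proof is by contradiction, and it analyzes all optimal labelings of the area subproblem at a specially chosen maximizer.

This note gives a direct proof. From an arbitrary vector of multipliers we construct, in one step, a constant vector that is at least as good. No outside result is needed except that a continuous function attains its maximum on a closed bounded interval.

Sec. 2 fixes the hypotheses and reviews earlier work. Sec. 3 expresses the area subproblem through a list of $2n$ numbers, where $n$ is the number of pixels. Sec. 4 deduces the theorem.

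## 2. Problem Formulation

Let $V=\{1,\dots,n\}$ with $n\ge1$. We write $|\boldsymbol x|=\sum_p x_p$ for the area of a labeling $\boldsymbol x\in\{0,1\}^n$, $\chi_p$ for the $p$-th unit vector, $\mathbf 1$ for the all-ones vector, and $t^+=\max\{t,0\}$. The problem is to maximize $\Phi=\Phi^1+\Phi^2$, where $\Phi^1,\Phi^2:\mathbb R^n\to\mathbb R$ are continuous and satisfy the two conditions of [8].

**(a)** For all $\boldsymbol y\in\mathbb R^n$, $p\in V$ and $\delta\in\mathbb R$,

$$\Phi^1(\boldsymbol y+\delta\chi_p)\ \ge\ \Phi^1(\boldsymbol y)-\delta^+ . \tag{1}$$

(In [8] the term $-\delta^+$ is written as $\min_{x\in\{0,1\}}\{-x\delta\}$.)

**(b)** For some real function $h$ with $2h(k)\le h(k-1)+h(k+1)$ for $k=1,\dots,n-1$,

$$\Phi^2(\boldsymbol y)=\min_{\boldsymbol x\in\{0,1\}^n}\big[\,h(|\boldsymbol x|)+\langle\boldsymbol y,\boldsymbol x\rangle\,\big]. \tag{2}$$

In segmentation one takes $\Phi^1(\boldsymbol y)=\min_{\boldsymbol x}[E^1(\boldsymbol x)-\langle\boldsymbol y,\boldsymbol x\rangle]$, where $E^1$ is the rest of the energy. This function satisfies (a), and $\Phi(\boldsymbol y)$ is then a lower bound on $E^1(\boldsymbol x)+h(|\boldsymbol x|)$. We do not assume that $\Phi^1$ has this form, or that it is concave.

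**Earlier proof** The closest work is the appendix of [8], which is the only proof of the full statement known to us. It starts from a maximizer of $\Phi$ and passes to one selected by two successive extremal rules. Two perturbation arguments give optimal labelings in (2) with prescribed labels at the extreme coordinates. A description of all optimal labelings and two counting arguments then give a contradiction. We keep one idea from that proof: by (a), a gain in $\Phi^2$ can pay for a loss in $\Phi^1$. The numbers $d_k$ used below also occur in [8], as breakpoints of $\lambda\mapsto\Phi^2(\lambda\mathbf 1)$.

When $\Phi^1$ comes from an energy $E^1$, one can instead argue by linear programming duality, computing the convex envelope of $h(|\boldsymbol x|)$ and dualizing only the area. That standard route relies on strong duality and on concavity of $\Phi^1$. The proof below uses neither.

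**Related techniques** Cardinality potentials are commonly minimized by sorting [2], and merging the increments of two convex sequences is the classical way to compute their min-convolution. Our choice of $\lambda$ is the clearing price of a double auction, which is found by pooling bids and offers in one sorted list [7]. The same threshold appears in the variational formula for the sum of the $k$ largest entries of a list [5]. These devices are known, and the contribution here is to apply them to the theorem of [8].

## 3. Rewriting the area subproblem via a merged list

Put $d_k=h(k-1)-h(k)$ for $k=1,\dots,n$. The convexity in (b) says that $d_1\ge\dots\ge d_n$. To a vector $\boldsymbol y$ we attach the list of $2n$ numbers

$$L(\boldsymbol y)=(y_1,\dots,y_n,\ d_1,\dots,d_n).$$

**Lemma 3.1.** *Under condition (b), $\Phi^2(\boldsymbol y)-h(n)$ is the sum of the $n$ smallest entries of $L(\boldsymbol y)$.*

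*Proof.* A choice of $n$ entries consists of some of the $y_p$, indicated by a labeling $\boldsymbol x$, and $n-|\boldsymbol x|$ of the $d_k$. For a given $\boldsymbol x$ the cheapest such $d_k$ are the last ones, and their sum telescopes:

$$d_{|\boldsymbol x|+1}+\dots+d_n=h(|\boldsymbol x|)-h(n).$$

So the least sum of $n$ entries is $\min_{\boldsymbol x}[\langle\boldsymbol y,\boldsymbol x\rangle+h(|\boldsymbol x|)]-h(n)$. □

## 4. Optimization via a median

**Theorem 4.1** (Vicente, Kolmogorov and Rother [8]). *Let $\Phi^1,\Phi^2$ be continuous functions satisfying (a) and (b). Then $\Phi=\Phi^1+\Phi^2$ attains its maximum over $\mathbb R^n$ at a vector whose components are all equal.*

*Proof.* Fix $\boldsymbol y$. Sort $L(\boldsymbol y)$ as $\ell_1\le\dots\le\ell_{2n}$, breaking ties arbitrarily, and take any median $\lambda\in[\ell_n,\ell_{n+1}]$. Now replace every $y_p$ by $\lambda$. The entries of the lower half stay $\le\lambda$ and those of the upper half stay $\ge\lambda$, so the lower half still consists of $n$ smallest entries. Each $y_p<\lambda$ belongs to it, and no $y_p>\lambda$ does. Hence Lemma 3.1 gives

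$$\Phi^2(\lambda\mathbf 1)=\Phi^2(\boldsymbol y)+\sum_p(\lambda-y_p)^+ .$$

Applying (1) to one coordinate at a time gives

$$\Phi^1(\lambda\mathbf 1)\ge\Phi^1(\boldsymbol y)-\sum_p(\lambda-y_p)^+ .$$

Adding the two lines, we get $\Phi(\lambda\mathbf 1)\ge\Phi(\boldsymbol y)$.

It remains to show that the maximum is attained. The interval $I=[d_n,d_1]$ contains at least $n$ entries of the list, so $\ell_n\le d_1$ and $\ell_{n+1}\ge d_n$. We may therefore always take $\lambda=\max\{\ell_n,d_n\}$, which is a median and lies in $I$. Since $I$ does not depend on $\boldsymbol y$, a maximizer $\lambda^*$ of the continuous function $\lambda\mapsto\Phi(\lambda\mathbf 1)$ on $I$ satisfies $\Phi(\lambda^*\mathbf 1)\ge\Phi(\boldsymbol y)$ for every $\boldsymbol y$. □

**Role of convexity** Convexity of $h$ was used only to order the $d_k$. The next statement, which is not needed for the theorem, shows that this hypothesis cannot be weakened. Its proof is in the Appendix.

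**Lemma 4.2.** *Let $\Phi^2$ be defined by (2), and suppose that $2h(k)>h(k-1)+h(k+1)$ for some $k\in\{1,\dots,n-1\}$. Then there is a linear function $\Phi^1$ satisfying (a) such that no constant vector maximizes $\Phi^1+\Phi^2$.*

## 5. Conclusions

Under conditions (a) and (b), moving all multipliers to a median of $L(\boldsymbol y)$ raises $\Phi^2$ by exactly the largest amount that (a) allows $\Phi^1$ to lose. This proves the theorem of [8], including the existence of a maximizer. It also places an optimal multiplier in the interval $[h(n-1)-h(n),\ h(0)-h(1)]$, and it turns any vector of multipliers into a constant one that is no worse, without evaluating $\Phi^1$.

## Appendix: Proof of lemma 4.2

Fix a labeling $\bar{\boldsymbol x}$ of area $k$ and put $\Phi^1(\boldsymbol y)=-\langle\boldsymbol y,\bar{\boldsymbol x}\rangle$. This function satisfies (a), and

$$\Phi(\boldsymbol y)=\min_{\boldsymbol x}\big[\,h(|\boldsymbol x|)+\langle\boldsymbol y,\boldsymbol x-\bar{\boldsymbol x}\rangle\,\big].$$

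For $\boldsymbol y=M(\mathbf 1-2\bar{\boldsymbol x})$ the inner product is $M$ times the Hamming distance between $\boldsymbol x$ and $\bar{\boldsymbol x}$. Thus $\Phi(\boldsymbol y)=h(k)$ when $M$ is large enough. On the other hand, labelings of area $k-1$ and $k+1$ show that for every $\lambda$,

$$\Phi(\lambda\mathbf 1)\le\min\{h(k-1)-\lambda,\ h(k+1)+\lambda\}\le\tfrac12\big(h(k-1)+h(k+1)\big)<h(k).$$

So no constant vector is a maximizer. □
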